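# How Many Iterates Must Be Averaged to Solve a Saddle-Point Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chambolle and Pock's primal-dual algorithm and mirror prox converge at rate $1/T$ when all $T$ iterates are averaged, and at rate $1/\sqrt T$ when one iterate is returned. We determine the whole trade-off between these extremes in the Euclidean setting. With an average of $k$ iterates, the optimal worst-case rate is $\max\{k^{-3/4}T^{-1/2},\,T^{-1}\}$, up to constant factors. Thus $\Theta(T^{2/3})$ iterates are necessary and sufficient for the $1/T$ rate. The upper bound is attained by a random selection that ignores the problem. The lower bound holds even when the iterates and weights are chosen in hindsight, and it extends to all consistent linear multistep methods. For the primal-dual algorithm we also show that a selection fixed in advance needs a constant fraction of all iterates to reach $1/T$, whereas $O(\sqrt{T\log T})$ suffice on quadratic problems.

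## 1 Introduction

We study the output of first-order methods for the convex-concave problem

$$\min_{x}\max_{y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y).\tag{1}$$

The primal-dual algorithm (PD) of Chambolle and Pock [2011, 2016] and mirror prox (MP) [Nemirovski, 2004] guarantee an $O(1/T)$ saddle-point residual for the uniform average of their iterates. Kroer [2019] showed that the weights can be moved toward the last iterate, which often does better in experiments, without losing this guarantee (see also Gao et al. [2021]). The last iterate itself is now understood. With the Euclidean distance its rate is $1/\sqrt T$ [Davis and Yin, 2016, Gorbunov et al., 2022, Cai et al., 2022], and this is tight for methods of this kind [Golowich et al., 2020a,b, Gu and Yang, 2020].

These results leave open how much averaging the faster rate needs. Polynomial weights still spread over a constant fraction of the run. Averaging the last $k$ iterates gives $O(1/k)$. Maurey's independent sampling argument [Pisier, 1981], applied to the steps of the algorithm, gives $O(1/\sqrt{kT}+1/T)$. Both bounds reach $1/T$ only when $k$ is of order $T$.

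We show that the correct rate for an average of $k$ iterates is

$$r(T,k)=\max\left\{\frac{1}{k^{3/4}\sqrt T},\ \frac1T\right\}.\tag{2}$$

The last-iterate and ergodic rates are the two endpoints of (2). The table summarizes the results.

| Choice of the $k$ iterates | Worst-case rate | Iterates needed for $1/T$ | Theorems |
|---|---|---|---|
| Random, independent of the problem | $\Theta(r(T,k))$ | $\Theta(T^{2/3})$ | 3, 4, 5 |
| Best in hindsight | $\Theta(r(T,k))$ | $\Theta(T^{2/3})$ | 3, 4, 5 |
| Fixed in advance (PD) | at least $c\,k^{-1/4}T^{-3/4}$ | $\Theta(T)$ | 7 |
| Fixed, quadratic problems (PD) | $O\big(\frac{\sqrt{\log(ek)}}{k\sqrt T}+\frac1T\big)$ | $O(\sqrt{T\log T})$ | 8 |

In addition, every increasing averaging scheme can be thinned online to $4T^{2/3}$ iterates while keeping its worst-case guarantee up to a constant (Theorem 2). Switching to another time-invariant multistep method, such as optimistic gradient, does not improve on (2) (Theorem 6).

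The upper bound uses the fact that the second differences of the iterates have typical size $1/T$, although the steps can have size $1/\sqrt T$. Stratified sampling, as in Monte Carlo quadrature [Haber, 1966], exploits this smoothness.

The lower bounds cited above use affine operators, and Theorem 8 shows that these cannot give (2) for PD. On an affine problem the algorithm damps all fast oscillations. We sustain them with negative curvature, and add slow oscillations whose positive curvature dominates on every chord of the trajectory. The resulting trajectory is generated by an indefinite quadratic function, yet it is also the trajectory of a convex problem. The tools are convex interpolation by tangent planes [Taylor et al., 2017] and the Fejér-kernel argument from the theory of power sums [Montgomery, 1994].

Limits of averaging have also been studied for gradient descent [Luner and Grimmer, 2024] and for the subgradient method [Zhu et al., 2026]. One can obtain a $1/T$ last-iterate rate by changing the dynamics, through anchoring [Yoon and Ryu, 2021] or by playing a running average [Cai et al., 2025]. As in Kroer [2019], we leave the algorithm unchanged and choose only its output. When iterates can be added in place, $k$ measures how much averaging is needed and has no memory cost. It becomes a storage cost when a mixture is kept as a list of past strategies, as in Steinberger [2019].

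## 2 Notation

All spaces are finite-dimensional and Euclidean, and we write $z=(x,y)$. We consider two settings.

- **PD.** In (1), $g$ and $h^*$ are proper, lower semicontinuous and convex. The function $f$ is convex with an $L_f$-Lipschitz gradient on the whole space. We put $Z=\operatorname{dom}g\times\operatorname{dom}h^*$. The stepsizes $\tau,\sigma>0$ satisfy $(1/\tau-L_f)/\sigma\ge\|K\|^2$, so that
$$\|z\|_M^2:=\tfrac1\tau\|x\|^2+\tfrac1\sigma\|y\|^2-2\langle Kx,y\rangle\ \ge\ L_f\|x\|^2.\tag{3}$$
- **MP.** The function $\mathcal L$ is convex-concave on a product $Z$ of compact convex sets, and $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is $L$-Lipschitz. The stepsize satisfies $\tau L<1$, and $\|z\|_M^2=\|z\|^2/\tau$.

In both cases $M$ is the matrix of the quadratic form and $\langle\cdot,\cdot\rangle_M$ is the associated semi-inner product. We assume that $z^0\in Z$, that a saddle point $z^*$ exists, and that

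$$\Omega=\sup_{z,z'\in Z}\|z-z'\|_M^2<\infty .$$

The saddle-point residual of $\bar z\in Z$ is

$$\epsilon_{\rm sad}(\bar z)=\sup_{(x,y)\in Z}\big[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\big].$$

## 3 Algorithms

Each algorithm has states $z^t$, steps $d^t=z^t-z^{t-1}$, and iterates $\hat z^t$ that enter the average. For PD, $\hat z^t=z^t$.

### 3.1 Averaging schemes

An *average* is a point $\bar z=\sum_{t=1}^T\lambda_t\hat z^t$, where $\lambda$ is a probability vector. It *uses $k$ iterates* if at most $k$ weights are nonzero. An *increasing scheme* has $\lambda_t=w(t)/S_T$, where $0=w(0)\le w(1)\le\dots\le w(T)$ and $S_T=\sum_{t\le T}w(t)>0$.

To *thin* an increasing scheme, take disjoint integer intervals $I_1,\dots,I_k\subseteq[1,T]$, called blocks, that cover its support. Let $W_i=\sum_{t\in I_i}w(t)$, and discard blocks with $W_i=0$. Independently in each block, draw $t_i\in I_i$ with $\Pr(t_i=t)=w(t)/W_i$. The thinned average is

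$$\bar z=\frac1{S_T}\sum_i W_i\,\hat z^{t_i}.$$

### 3.2 Chambolle & Pock's primal-dual algorithm

PD performs the updates

$$x^t=\operatorname{prox}_{\tau g}\big(x^{t-1}-\tau\nabla f(x^{t-1})-\tau K^\top y^{t-1}\big),\qquad y^t=\operatorname{prox}_{\sigma h^*}\big(y^{t-1}+\sigma K(2x^t-x^{t-1})\big).$$

We use its standard descent inequality.

**Lemma 1** (Chambolle and Pock [2016]). *For all $z\in Z$ and $t\ge1$,*

$$\mathcal L(\hat x^t,y)-\mathcal L(x,\hat y^t)\le\tfrac12\|z-z^{t-1}\|_M^2-\tfrac12\|z-z^t\|_M^2.\tag{4}$$

We also need to control second differences. The next lemma follows from the known fact that the PD map is an averaged operator [He and Yuan, 2012, Condat, 2013]. We include the proof.

**Lemma 2.** *With $\beta=4$,*

$$\sum_{t\ge1}t\,\|d^{t+1}-d^t\|_M^2\le\beta\,\Omega.\tag{5}$$

*Proof.* The operator $\mathcal A(z)=(\partial g(x)+K^\top y,\ \partial h^*(y)-Kx)$ is monotone, and a PD step $z\mapsto z^+$ satisfies

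$$M(z-z^+)-(\nabla f(x),0)\in\mathcal A(z^+).$$

Take two inputs $z,z'$. Put $p=z-z'$, $p^+=z^+-z'^+$ and $b=\nabla f(x)-\nabla f(x')$. Monotonicity, cocoercivity of $\nabla f$ and (3) give

$$\langle p-p^+,p^+\rangle_M\ge\langle b,p_x^+\rangle\ge\frac{\|b\|^2}{L_f}-\|b\|\,\|p_x-p_x^+\|\ge-\tfrac14\|p-p^+\|_M^2 .$$

If $L_f=0$, then $b=0$ and the left side is nonnegative. In either case,

$$\|p^+\|_M^2+\tfrac12\|p-p^+\|_M^2\le\|p\|_M^2 .$$

Applying this to $(z^{t-1},z^*)$ and summing gives $\sum_t\|d^t\|_M^2\le2\Omega$. Applying it to $(z^t,z^{t-1})$ gives

$$\|d^{t+1}-d^t\|_M^2\le2\big(\|d^t\|_M^2-\|d^{t+1}\|_M^2\big).$$

Multiply by $t$ and sum by parts. The result is at most $2\sum_t\|d^t\|_M^2\le4\Omega$. ∎

The next three theorems use only (4) and (5), so we keep $\beta$ as a parameter.

**Theorem 1.** *A thinned increasing scheme satisfies*

$$\mathbb E\,\epsilon_{\rm sad}(\bar z)\le\frac{w(T)}{S_T}\Big(\tfrac32\Omega+\sqrt{\Omega V}\Big),\qquad V=\sum_i|I_i|^3\sum_{t\in I_i}\|d^{t+1}-d^t\|_M^2 .$$

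*Proof.* Let $e_t=\frac12\|z^*-z^{t-1}\|_M^2-\frac12\|z^*-z^t\|_M^2$. By (4) we have $e_t\ge0$, and by telescoping $\sum_te_t\le\Omega/2$. The right side of (4) equals $e_t+\langle d^t,z-z^*\rangle_M$. Since $\mathcal L$ is convex-concave, every average satisfies

$$\epsilon_{\rm sad}(\bar z)\le\sum_t\lambda_te_t+\sqrt\Omega\,\Big\|\sum_t\lambda_td^t\Big\|_M.\tag{6}$$

For the thinned scheme, $\mathbb E\lambda_t=w(t)/S_T$. So the first term has expectation at most $\Omega w(T)/(2S_T)$.

The random vector $\sum_t\lambda_td^t$ has mean

$$\frac1{S_T}\sum_{t=1}^T\big(w(t)-w(t-1)\big)(z^T-z^{t-1}),$$

whose seminorm is at most $\sqrt\Omega\,w(T)/S_T$. To bound its variance, let $n_i=\min I_i$. Cauchy–Schwarz gives

$$\mathbb E\|d^{t_i}-\mathbb Ed^{t_i}\|_M^2\le\mathbb E\|d^{t_i}-d^{n_i}\|_M^2\le|I_i|\sum_{t\in I_i}\|d^{t+1}-d^t\|_M^2 .$$

The blocks are independent and $W_i\le|I_i|w(T)$, so the variance is at most $V\,w(T)^2/S_T^2$. Substituting these bounds in (6) proves the theorem. ∎

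We give two choices of blocks. The first does not depend on the horizon.

**Theorem 2.** *Let the blocks start at $n_1=1$ and $n_{i+1}=n_i+\lfloor n_i^{1/3}\rfloor$, with the last block truncated at $T$. For every increasing scheme, the thinned average uses at most $4T^{2/3}$ iterates and satisfies*

$$\mathbb E\,\epsilon_{\rm sad}(\bar z)\le\big(\tfrac32+\sqrt\beta\big)\,\Omega\,\frac{w(T)}{S_T}.$$

*Proof.* We have $|I_i|^3\le t$ for $t\in I_i$, so $V\le\beta\Omega$ by (5). To count the blocks, note that

$$n_{i+1}^{2/3}-n_i^{2/3}\ge\tfrac23(2n_i)^{-1/3}\cdot\tfrac12n_i^{1/3}\ge\tfrac14 .$$

Hence $n_i\le T$ implies $i\le4T^{2/3}$. ∎

For PD, thinned linear and quadratic averaging therefore have expected residual at most $7\Omega/T$ and $10.5\,\Omega/T$. The sample can be maintained online. At time $t$, replace the representative of the current block by $\hat z^t$ with probability $w(t)$ divided by the weight of the block so far.

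With fewer iterates available, we sample from a shorter window placed at random.

**Theorem 3.** *For all $T,k\ge1$ there is a random set of at most $k$ indices in $[1,T]$, whose distribution depends only on $T$ and $k$, such that the equally weighted average over that set satisfies*

$$\mathbb E\,\epsilon_{\rm sad}(\bar z)\le(12+8\sqrt\beta)\,\Omega\,r(T,k).$$

*Proof.* If $T<8$, return $\hat z^1$, whose residual is at most $\Omega/2$ by (4). Now let $T\ge8$, and suppose first that $k\le T^{2/3}$. Put

$$m=\big\lfloor\tfrac12\sqrt T\,k^{-1/4}\big\rfloor\ge\tfrac14\sqrt T\,k^{-1/4}.$$

Then $km\le T/2$. Let $P=\lfloor T/(2km)\rfloor\ge T/(4km)$, and divide the last $Pkm$ indices into $P$ windows of length $km$. Choose a window uniformly, split it into $k$ blocks of length $m$, and draw one uniform index from each block.

Given the window, this is a thinned increasing scheme: its horizon is the end of the window and $w$ is the indicator of the window. All windows lie above $T/2$, so (5) gives

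$$\mathbb EV\le\frac{m^3}{P}\cdot\frac{2\beta\Omega}{T}\le\frac{8\beta\Omega km^4}{T^2}\le\beta\Omega .$$

By Theorem 1 and Jensen's inequality,

$$\mathbb E\,\epsilon_{\rm sad}(\bar z)\le\frac{(\frac32+\sqrt\beta)\Omega}{km}\le\frac{(6+4\sqrt\beta)\Omega}{k^{3/4}\sqrt T}.$$

If $k>T^{2/3}$, apply this bound with $\lfloor T^{2/3}\rfloor$ in place of $k$. ∎

### 3.3 Mirror prox

With $\Pi$ the projection onto $Z$, Euclidean MP performs the updates

$$\hat z^t=\Pi\big(z^{t-1}-\tau F(z^{t-1})\big),\qquad z^t=\Pi\big(z^{t-1}-\tau F(\hat z^t)\big).$$

Let $q=\tau L<1$. We use two standard facts.

**Lemma 3** (Nemirovski [2004]; Facchinei and Pang [2003, Section 12.1]). *MP satisfies (4). It also satisfies*

$$\|z^t-z^*\|^2\le\|z^{t-1}-z^*\|^2-(1-q^2)\|z^{t-1}-\hat z^t\|^2 .$$

The next proof follows the residual monotonicity argument of Cai et al. [2022], but keeps the nonnegative remainder terms.

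**Theorem 4.** *MP satisfies (5) with $\beta=84/(1-q^2)^2$. Hence Theorems 1–3 hold for MP with this $\beta$.*

*Proof.* By replacing $F$ with $\tau F$ we may assume $\tau=1$. Define

$$a^t=z^{t-1}-\hat z^t,\qquad s_t=\|z^t-\hat z^t\|,\qquad v^t=F(z^t)-F(\hat z^t)-d^t .$$

Since $\Pi$ is nonexpansive, $s_t\le q\|a^t\|$, and so $\|v^t\|\le3\|a^t\|$. By Lemma 3, $\sum_t\|a^t\|^2\le\Omega/(1-q^2)$.

The vectors $v^t-F(z^t)$ and $a^t-F(z^{t-1})$ are outer normals to $Z$ at $z^t$ and $\hat z^t$, respectively. Fix $t\ge1$ and write $a=a^{t+1}$, $b=-d^{t+1}$. Normality and monotonicity give

$$\langle v^t-F(z^t),a\rangle\ge0,\qquad\langle a-F(z^t),b-a\rangle\ge0,$$

$$\langle F(z^{t+1})-v^{t+1},b\rangle\ge0,\qquad\langle F(z^t)-F(z^{t+1}),b\rangle\ge0 .$$

Their sum is $\langle v^t,a\rangle+\langle a,b-a\rangle-\langle v^{t+1},b\rangle\ge0$. Equivalently,

$$\|v^t\|^2-\|v^{t+1}\|^2\ge\|v^t-a\|^2+\|b-a\|^2-\|v^{t+1}-b\|^2 .$$

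Here $\|b-a\|=s_{t+1}$ and $\|v^{t+1}-b\|\le qs_{t+1}$. Multiplying by $t$ and summing by parts yields

$$\sum_{t\ge1}t\Big(\|v^t-a^{t+1}\|^2+(1-q^2)s_{t+1}^2\Big)\le\sum_{t\ge1}\|v^t\|^2\le\frac{9\Omega}{1-q^2}.$$

Finally, $\|d^{t+1}-d^t\|\le s_{t+1}+\|v^t-a^{t+1}\|+s_t$, and $\sum_tts_t^2\le s_1^2+2\sum_tts_{t+1}^2$. Therefore

$$\sum_{t\ge1}t\|d^{t+1}-d^t\|^2\le3s_1^2+3\sum_{t\ge1}t\big(\|v^t-a^{t+1}\|^2+3s_{t+1}^2\big)\le\frac{84\,\Omega}{(1-q^2)^2}.\qquad∎$$

## 4 Lower bounds

An average that uses $k$ iterates has $\sum_t\lambda_t^2\ge1/k$. Our main lower bound needs only this weaker property. We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $\mathrm i$ for the imaginary unit.

### 4.1 A convex function along a spiral

Fix $B\ge1$ and $0<c_0\le(3000B^5)^{-1}$. For an integer $p\ge3$, let

$$N=p^4,\qquad J=3p^3,\qquad\text{and assume }J\le c_0\sqrt T.\tag{7}$$

For $1\le j\le N$, define

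$$\theta=\frac1{2BJ\sqrt T},\qquad\rho=\sqrt{1-1/T},\qquad\zeta_j=\rho e^{\mathrm ij\theta},\qquad\eta_j=\frac1T+(j\theta)^2 .$$

Then $\theta\ge1/T$, $N\theta\le c_0$ and $\rho^T\ge\frac12$. The numbers $\delta_j=|1-\zeta_j|$ satisfy

$$j\theta/2\le\delta_j\le\sqrt2\,j\theta.\tag{8}$$

The *spiral* is the sequence in $\mathbb C^N$ given by

$$x_j^t=A_j\zeta_j^t,\qquad A_j=\Big(\frac1{j^2}+\frac{\mathbf 1\{j\le J\}}{J}\Big)^{1/2}.$$

It satisfies $\|x^t\|^2\le3$. The term $1/j^2$ makes all $N$ frequencies contribute to the residual, and the term $1/J$ supplies convexity. We first show that a concentrated average cannot cancel all the frequencies.

**Lemma 4.** *If $N\ge8k$ and $\lambda$ is a probability vector on $\{1,\dots,T\}$ with $\sum_t\lambda_t^2\ge1/k$, then $\sum_{j=1}^N|\sum_t\lambda_t\zeta_j^t|^2\ge\frac12$.*

*Proof.* Let $\nu_t=\lambda_t\rho^t\ge\lambda_t/2$. The Fejér kernel $\Phi(\varphi)=\sum_{|j|<N}(1-|j|/N)e^{\mathrm ij\varphi}$ is nonnegative and has $\Phi(0)=N$. Hence

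$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\Big|\sum_t\nu_te^{\mathrm ij\theta t}\Big|^2=\sum_{s,t}\nu_s\nu_t\Phi\big(\theta(t-s)\big)\ge N\sum_t\nu_t^2\ge2 .$$

The term $j=0$ is at most $1$, and the terms $j$ and $-j$ are equal. ∎

Now take real numbers $\mu_j$, possibly negative, with

$$\mu_j\ge\frac1{BT}-B(j\theta)^2,\qquad|\mu_j|\le B\eta_j.\tag{9}$$

Let $\Lambda=\operatorname{diag}(\mu_j)$ and $Q(x)=\langle\Lambda x,x\rangle$. The tangent plane of $Q/2$ at $x^t$ is

$$\ell_t(x)=\langle\Lambda x^t,x\rangle-\tfrac12Q(x^t).$$

**Lemma 5.** *Under (7) and (9), the following hold.*

*(a) For $0\le s,t\le T$, we have $\|\Lambda x^t\|\le3B/T$ and*

$$\ell_t(x^t)-\ell_s(x^t)=\tfrac12Q(x^t-x^s)\ge\frac{\min\{|t-s|,J\}^2}{1600B^3T^2}.$$

*(b) There is a convex, $(3B/T)$-Lipschitz function $g\ge0$ with $g(0)=0$ and $(1/B)$-Lipschitz gradient, such that for $0\le t\le T$,*

$$\nabla g(x)=\Lambda x^t\quad\text{whenever }|x_j-x_j^t|\le B\eta_jA_j\text{ for all }j.$$

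*Proof.* Since $N^3\le J^4$ and $J\theta\le1/(2\sqrt T)$,

$$\sum_j\eta_j^2A_j^2\le\frac6{T^2}+2\theta^4(N^3+J^4)\le\frac9{T^2}.\tag{10}$$

This proves the bound on $\|\Lambda x^t\|$.

Add an index $\infty$, with $\zeta_j^\infty=0$, $x^\infty=0$ and $\ell_\infty=0$. For distinct $s,t\in\{0,\dots,T,\infty\}$, put $n=|t-s|$ and

$$E=\frac1J\sum_{j\le J}|\zeta_j^t-\zeta_j^s|^2 .$$

We claim that

$$|\zeta_j^t-\zeta_j^s|\le2p\sqrt E\quad(1\le j\le N),\qquad\sqrt E\ge\frac{\min\{n,J\}}{20B\sqrt T}.\tag{11}$$

If one index is $\infty$, then every $|\zeta_j^t-\zeta_j^s|$ equals $\sqrt E\ge\frac12$, and (11) follows. Otherwise let $D(j)=|e^{\mathrm ijn\theta}-1|$, and let $\bar D$ be the root mean square of $D(1),\dots,D(J)$. Then

$$|\zeta_j^t-\zeta_j^s|^2=(\rho^t-\rho^s)^2+\rho^{s+t}D(j)^2 .$$

The function $D$ is even and subadditive. For $1\le j\le J$, averaging the inequality $D(j)\le D(l)+D(|j-l|)$ over $l=1,\dots,J$ gives $D(j)\le3\bar D$. Every $j\le N$ is a sum of at most $\lceil N/J\rceil\le2p/3$ integers in $[1,J]$. Thus $D(j)\le2p\bar D$, which gives the first part of (11).

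For the second part, suppose first that $n\theta\le\pi$. Taking $j=\min\{J,\lfloor\pi/(n\theta)\rfloor\}$ gives

$$3\bar D\ge D(j)\ge\min\{2Jn\theta/\pi,\,1\}\ge\frac{\min\{n,J\}}{\pi B\sqrt T},$$

and $\sqrt E\ge\bar D/2$. If $n\theta>\pi$, then

$$\sqrt E\ge\frac{1-\rho^n}2\ge\frac n{8T}\ge\frac J{2\sqrt T}.$$

This proves (11).

By (9), $\mu_j\ge3/(4BT)$ for $j\le J$, and $\mu_j/j^2\ge-B\theta^2$ for all $j$. Splitting $A_j^2$ into its two terms and using (11), we get

$$Q(x^t-x^s)\ge\frac{3E}{4BT}-NB\theta^2\cdot4p^2E=\Big(\frac34-\frac19\Big)\frac E{BT}\ge\frac E{2BT}.\tag{12}$$

Together with (11), this proves (a).

For (b), let $G=\max_t\ell_t$, where $t$ ranges over $\{0,\dots,T,\infty\}$. Then $G$ is convex, nonnegative and $(3B/T)$-Lipschitz. Also $G(0)=0$, by (12) with $s=\infty$.

Let $\|\xi\|\le6B^2/T$. By (10) and (11), $\|\Lambda(x^t-x^s)\|\le6Bp\sqrt E/T$. Therefore

$$\begin{aligned}\ell_t(x^t+\xi)-\ell_s(x^t+\xi)&=\tfrac12Q(x^t-x^s)+\langle\Lambda(x^t-x^s),\xi\rangle\\&\ge\frac{\sqrt E}{4BT}\Big(\sqrt E-\frac{144B^4p}T\Big)\ge0 .\end{aligned}$$

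The last step uses (11) and $p\le c_0\sqrt T$. Hence $\Lambda x^t\in\partial G(x^t+\xi)$.

Let $g(x)=\min_{x'}\{G(x')+\|x-x'\|^2/(2B)\}$ be the Moreau envelope of $G$. It has the stated convexity, Lipschitz and sign properties, and $\nabla g(x)=v$ exactly when $v\in\partial G(x-Bv)$. For $x$ as in (b), inequality (10) shows that $\xi=x-x^t-B\Lambda x^t$ has norm at most $6B^2/T$. So $\nabla g(x)=\Lambda x^t$. ∎

Inequality (12) is the source of the exponent $3/4$. It requires $J^4$ to be at least of order $N^3$, while Lemma 4 requires $N$ to be at least of order $k$.

### 4.2 The primal-dual algorithm and mirror prox

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For either PD or MP, any stepsizes, and any $T,k\ge1$, there is an admissible problem with $\Omega>0$ and a starting point such that every average with $\sum_t\lambda_t^2\ge1/k$ satisfies*

$$\epsilon_{\rm sad}(\bar z)\ge c\,\Omega\,r(T,k).$$

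*In particular, this holds for every average that uses $k$ iterates.*

*Proof.* Rescaling $x$ by $\sqrt\tau$ and $y$ by $\sqrt\sigma$, with $\sigma=\tau$ for MP, reduces the problem to unit stepsizes. It preserves $\Omega$, the residual and the stepsize condition.

*The $1/T$ bound.* Let $\mathcal L(x,y)=x/(2T)$ on $[0,1]\times\{0\}$, with $x^0=1$. Both algorithms have $\hat x^t=1-t/(2T)\ge\frac12$. Here $\Omega=1$, and every average has

$$\epsilon_{\rm sad}(\bar z)\ge\frac1{4T}.\tag{13}$$

Set $B=8$, $c_0=(3000B^5)^{-1}$ and $p=\lfloor3k^{1/4}\rfloor$. Then $N\ge8k$ and $k^{3/4}\le J\le81k^{3/4}$. If (7) fails, then $r(T,k)=O(1/T)$ and (13) suffices. So assume (7), in which case $r(T,k)=k^{-3/4}T^{-1/2}$.

*The problem.* We take

$$\mathcal L(x,y)=g(x)+\langle Kx,y\rangle,\qquad K=\operatorname{diag}(\kappa_j),$$

on the product of two balls of radius $20$ in $\mathbb C^N$. The function $g$ will come from Lemma 5(b). For PD we take $f=0$ and impose the balls by indicator functions.

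To choose $\kappa_j$ and $\mu_j$, suppose for the moment that the balls are inactive and that

$$\nabla g(x^t)=\nabla g(\hat x^t)=\Lambda x^t.\tag{14}$$

Drop the index $j$, and write $a=1/(1+\mu)$ and $s=\kappa^2$. One iteration then multiplies the coordinate pair $(x,y)\in\mathbb C^2$ by

$$P_{\rm PD}=\begin{pmatrix}a&-a\kappa\\\kappa(2a-1)&1-2as\end{pmatrix},\qquad P_{\rm MP}=\begin{pmatrix}a(1-s)&-a\kappa\\\kappa(1-\mu)&1-s\end{pmatrix}.$$

A real $2\times2$ matrix $P$ has eigenvalues $\zeta,\bar\zeta$ if $\det P=\rho^2$ and $\det(I-P)=\delta^2$. Note that $\delta\le\frac14$ by (8).

For PD the two equations are $a(1-s)=\rho^2$ and $as=\delta^2$. Their solution is

$$a=\rho^2+\delta^2,\qquad s=\frac{\delta^2}a,\qquad\mu=\frac{1/T-\delta^2}{\rho^2+\delta^2}.$$

For MP they are $a(1+s^2)-s=\rho^2$ and $as(1+s)=\delta^2$, that is,

$$s\cdot\frac{(1+s)(\rho^2+s)}{1+s^2}=\delta^2,\qquad\mu=\frac{1/T-s+s^2}{\rho^2+s}.$$

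The factor multiplying $s$ lies in $[\frac12,2]$ for $0\le s\le\frac18$. So a solution $s\in[\delta^2/2,2\delta^2]$ exists by continuity.

In both cases, with $\kappa=\sqrt s$,

$$\frac{\delta^2}2\le\kappa^2\le2\delta^2,\qquad\mu\ge\frac1{2T}-4\delta^2,\qquad|\mu|\le\frac2T+4\delta^2 .$$

By (8), these bounds imply (9) with $B=8$, so Lemma 5(b) provides $g$. Since $\|K\|\le\frac14$ and $\nabla g$ is $\frac18$-Lipschitz, unit stepsizes are admissible for both algorithms.

*The trajectory.* Choose $y_j^0$ so that $(A_j,y_j^0)$ is an eigenvector for $\zeta_j$, and set $y_j^t=y_j^0\zeta_j^t$. The first row of $P$ and the bound $1/T\le2\delta_j$ give

$$|y_j^0|\le\frac{\delta_j+|\mu_j|+\kappa_j^2}{\kappa_j}A_j\le10A_j .$$

Lemma 5(b) gives $\nabla g(x^t)=\Lambda x^t$. For MP, the intermediate point computed from $(x^{t-1},y^{t-1})$ is

$$\hat x_j^t=x_j^t+\big(\mu_j(\zeta_j-1)+\kappa_j^2\big)x_j^{t-1},\qquad\hat y^t=y^{t-1}+Kx^{t-1}.$$

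The coefficient in parentheses has modulus at most $8\eta_j$. So Lemma 5(b) also gives $\nabla g(\hat x^t)=\Lambda x^t$. All these points lie inside the balls. Thus (14) holds, and by induction $(x^t,y^t)_{t\le T}$ is the actual trajectory of the algorithm.

*The residual.* For both algorithms, $\hat x_j^t=b_j\zeta_j^t$ with $|b_j|\ge A_j/2\ge1/(2j)$. Hence $\kappa_j^2|b_j|^2\ge\theta^2/32$, and Lemma 4 gives

$$\|K\bar x\|^2=\sum_j\kappa_j^2|b_j|^2\Big|\sum_t\lambda_t\zeta_j^t\Big|^2\ge\frac{\theta^2}{64}.$$

Since $g\ge0$ and $\mathcal L(0,\bar y)=0$,

$$\epsilon_{\rm sad}(\bar z)\ge20\|K\bar x\|\ge\theta\ge\frac1{1296\,k^{3/4}\sqrt T}.$$

Finally, $\Omega$ is bounded by an absolute constant. ∎

Theorems 3–5 establish (2), for MP whenever $\tau L$ is bounded away from $1$. We add three comments on the hard problem.

First, it does not rely on conservative stepsizes. Appending a decoupled scalar bilinear game, started at its saddle point, raises $\|K\|$ or $L$ to any larger admissible value. The residual is unchanged and $\Omega$ stays bounded.

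Second, its dimension is $O(k)$, which is the smallest possible order. In dimension $n$, Carathéodory's theorem applied to the vectors $(e_t,d^t)$ in (6) gives the $1/T$ rate with $n+2$ iterates.

Third, for PD the nonlinearity can be moved into the constraints. Use the primal set $\{(x,u):\|x\|\le20,\ \varepsilon g(x)\le u\le1\}$ with linear cost $u/\varepsilon$, and start at $u^0=\varepsilon g(x^0)$. For small $\varepsilon$, each primal update has $u=\varepsilon g(x)$ and minimizes the original proximal objective plus a term of size $O(\varepsilon^2)$. The first $T$ iterates therefore tend to the spiral as $\varepsilon\to0$, and the residual remains at least $20\|K\bar x\|$.

### 4.3 Other time-invariant methods

Consider an unconstrained linear multistep method

$$\sum_{l=0}^{n}\big(a_lz^{t-l}+b_lF(z^{t-l})\big)=0,\qquad a_0=1,\quad b_0\ge0,$$

with fixed real coefficients and $\hat z^t=z^t$. Put $a(\zeta)=\sum_la_l\zeta^{-l}$ and $b(\zeta)=\sum_lb_l\zeta^{-l}$. We call the method *consistent* if $a(1)=0$, $b(1)\ne0$ and $\gamma:=a'(1)/b(1)>0$. Examples are the proximal point method, optimistic gradient, and gradient descent-ascent with momentum in $(-1,1)$. Golowich et al. [2020b] proved a $1/\sqrt T$ last-iterate lower bound for explicit multistep methods. As in their result, the initial points are part of the instance.

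**Theorem 6.** *Fix a consistent method and $L>0$. There is $c>0$ such that the following holds whenever $1\le k\le cT^{2/3}$. There are a convex-concave function with $L$-Lipschitz $F$ and saddle point $0$, and initial points, for which $z^0,\dots,z^T$ lie in the product $Z$ of two balls of radius $2$. Every average with $\sum_t\lambda_t^2\ge1/k$ has residual over $Z$ at least $c\,k^{-3/4}T^{-1/2}$.*

*Proof.* Take $p=\lfloor3k^{1/4}\rfloor$, and define real numbers $\mu_j,\kappa_j$ by

$$\mu_j-\mathrm i\kappa_j=-\frac{a(\zeta_j)}{b(\zeta_j)}=\gamma(1-\zeta_j)+O(\delta_j^2).$$

The implied constant depends only on the method. We have $1/(2T)\le\operatorname{Re}(1-\zeta_j)\le\eta_j$ and $\operatorname{Im}(1-\zeta_j)=-\rho\sin j\theta$. So we can fix $B\ge2/L$ large, and then $c_0$ small, such that (7) implies (9) and $\gamma j\theta/2\le\kappa_j\le L/2$. Condition (7) holds when $c$ is small.

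With $g$ from Lemma 5(b) and $K=\operatorname{diag}(\kappa_j)$, let

$$\mathcal L(x,y)=g(x)+\langle Kx,y\rangle-g(\mathrm iy),\qquad y^t=-\mathrm ix^t .$$

Then $F$ is $L$-Lipschitz and $0$ is a saddle point. At $z^t=(x^t,y^t)$, the operator $F$ multiplies both $x_j^t$ and $y_j^t$ by $\mu_j-\mathrm i\kappa_j$. So $z^t$ satisfies the recursion. Each update has a unique solution because $F$ is monotone and $b_0\ge0$.

By Lemma 4, $\|K\bar x\|\ge\gamma\theta/3$. Testing with $x=0$ and the unit vector $y$ in the direction of $K\bar x$ gives a residual of at least $\gamma\theta/3-3B/T$. Since $\theta\ge1/(2Bc_0T)$, this is at least $\gamma\theta/6$ when $c_0$ is small. ∎

### 4.4 Iterates fixed in advance

The schemes of Section 3 choose their indices at random. For PD this cannot be replaced by any fixed choice, even if the weights are optimized afterwards.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for any stepsizes and any set $U\subseteq\{1,\dots,T\}$ of size $k\ge1$, there is an admissible problem for PD with $\Omega>0$ on which every average supported on $U$ satisfies*

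$$\epsilon_{\rm sad}(\bar z)\ge c\,\frac\Omega T\Big(\frac Tk\Big)^{1/4}.$$

*Proof.* Assume unit stepsizes. By (13) we may suppose that $T/k$ exceeds a large absolute constant. Take the PD sequence $(x^t,y^t)$ and the matrices $K,\Lambda$ from the proof of Theorem 5, now with the largest $p$ allowed by (7). Then $J$ is of order $\sqrt T$, and Lemma 5(a) gives an absolute constant $c_1\in(0,1)$ with

$$\ell_t(x^t)-\ell_s(x^t)\ge c_1\min\Big\{\frac{(t-s)^2}{T^2},\ \frac1T\Big\}.\tag{15}$$

Add a primal variable $u\in[-1,1]$ and a dual variable $v\in[-2,2]$, with coupling $uv/2$. Let $m=\lfloor\sqrt{T/k}\rfloor$ and $\alpha=\sqrt{c_1m}/(2T)$. Prescribe

$$u^t=\alpha\max\Big\{0,\ 1-\frac{\operatorname{dist}(t,U)}m\Big\},\qquad v^0=0,\qquad v^t=v^{t-1}+u^t-\tfrac12u^{t-1}.$$

Then $\sum_tu^t\le km\alpha\le\frac12$, so both sequences stay inside their intervals. They follow the PD updates if the subgradient in $u$ at time $t$ is

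$$\gamma_t=u^{t-1}-u^t-\tfrac12v^{t-1}.$$

The increments $\gamma_{t+1}-\gamma_t=-u^{t+1}+\frac32u^t-\frac34u^{t-1}$ are each at most $4\alpha$ in absolute value. Their absolute values sum to at most $4km\alpha$.

Define affine functions $\psi_t$ with slope $\gamma_t$ by

$$\psi_1(u)=\gamma_1u,\qquad\psi_{t+1}(u)=\psi_t(u)+(\gamma_{t+1}-\gamma_t)(u-u^{t+1}).$$

Over $n$ steps, $u^t$ changes by at most $\alpha\min\{n/m,1\}$. Summing the increments between $s$ and $t$ therefore gives

$$|\psi_t(u^t)-\psi_s(u^t)|\le4\alpha^2\min\Big\{\frac{(t-s)^2}m,\ km\Big\}\le c_1\min\Big\{\frac{(t-s)^2}{T^2},\ \frac1T\Big\}.$$

Set $g(x,u)=\max_{1\le t\le T}\{\ell_t(x)+\psi_t(u)\}$. By (15), piece $t$ is active at $(x^t,u^t)$, so $(\Lambda x^t,\gamma_t)$ is a subgradient there. The prescribed sequence is thus the PD trajectory for

$$\mathcal L=g(x,u)+\langle Kx,y\rangle+uv/2,$$

with $\|x\|,\|y\|\le20$. The coupling has norm $\frac12$, so the stepsizes are admissible.

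For $\|x\|\le20$ and $0\le u\le\alpha$, we have $|\ell_t(x)|=O(1/T)$ and $|\psi_t(u)|\le5km\alpha^2=O(1/T)$. So $|g|=O(1/T)$ on this set. Every average supported on $U$ has $\bar u=\alpha$. Testing with $(y,v)=(0,2)$ and $(x,u)=(0,0)$ gives

$$\epsilon_{\rm sad}(\bar z)\ge\alpha-O(1/T)\ge\alpha/2 .$$

This proves the claim, since $\alpha$ is of order $(T/k)^{1/4}/T$ and $\Omega=O(1)$. ∎

### 4.5 Quadratic problems

Finally, we show that neither lower bound for PD can be obtained from an affine operator. Here the domain is unbounded, so we bound the gap against each comparison point.

**Theorem 8.** *Let $f=0$, and let $g$ and $h^*$ be convex quadratic functions on the whole space. Assume that $\tau\sigma\|K\|^2<1$ and that a saddle point $z^*$ exists. Let $m=\lfloor\sqrt{T/(4\log(ek))}\rfloor$, and suppose that $m\ge1$ and $km\le T/2$. Then the equally weighted average of the PD iterates $z^T,z^{T-m},\dots,z^{T-(k-1)m}$ satisfies, for all $z$,*

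$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac3{km}\,\|z^0-z^*\|_M\,\|\bar z-z\|_M .$$

*Proof.* The operator $\mathcal A$ from Lemma 2 is now affine, so $\mathcal A(\bar z)=-M\sum_t\lambda_td^t$. By convexity and concavity, the gap is at most $\|\sum_t\lambda_td^t\|_M\,\|\bar z-z\|_M$.

Write $z^t-z^*=P^t(z^0-z^*)$ with $P$ linear. The proof of Lemma 2 with $f=0$ shows that $2P-I$ is nonexpansive in $\|\cdot\|_M$. Moreover, $\sum_t\lambda_td^t=R(P)(z^0-z^*)$, where

$$R(\zeta)=(\zeta-1)\,\zeta^{\,T-(k-1)m-1}\cdot\frac1k\sum_{l=0}^{k-1}\zeta^{lm}.$$

Von Neumann's inequality [1951] states that a polynomial in a Hilbert-space contraction has norm at most the maximum of the polynomial's modulus on the unit circle. So it suffices to bound $|R|$ at $\zeta=e^{\mathrm i\varphi}\cos\varphi$ for $0<|\varphi|\le\pi/2$. There $|1-\zeta|\le|\varphi|$.

If $|\varphi|\le1/m$, then $|1-\zeta^m|\ge|\sin m\varphi|\ge\frac23m|\varphi|$. Summing the geometric series gives $|R|\le3/(km)$.

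If $|\varphi|>1/m$, then $|R|\le|\varphi|e^{-T\varphi^2/4}$. This expression decreases for $|\varphi|\ge\sqrt{2/T}$, so it is at most $m^{-1}e^{-T/(4m^2)}\le1/(km)$. ∎

Three cases remain open. We have not determined the exact rate for fixed index sets when $k=o(T)$. Our hard problems are not matrix games over simplices, where fewer iterates might suffice. The second-difference bound (5) also uses the Euclidean distance, so the trade-off for the entropy distance may be different.
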